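# The Oracle Property of the Global Posterior Mode under Normal-Exponential-Gamma Priors with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathway information is often built into shrinkage priors, yet the oracle property proved by Rockova and Lesaffre (2014) for their normal-exponential-gamma model involves a fixed number of predictors and no pathways. We establish this property for the global posterior mode when the number of predictors $p$ may exceed the sample size, the pathways overlap arbitrarily, and their weights are integrated out. We assume Gaussian errors with known variance, a sparse Riesz condition, and bounds on the pathway weights and on the shrinkage bias. The signal condition is a deterministic margin, which compares the loss of fit of each competing model with its saving in prior code length. When there are $p^{o(1)}$ active predictors and the prior is calibrated to the dimension, the required margin is sharp up to $o(\log p)$. Below this boundary the mode misses the true model. Outside a set of supports of vanishing probability under the model prior, so does every other selector at some nearby coefficient vector. We illustrate the results with explicit thresholds for overlapping groups of correlated predictors.

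**Keywords:** Bayesian shrinkage estimation, Oracle property, Overlapping groups, Exact support recovery

## 1 Introduction

Genomic studies typically measure many more genes than patients. The genes are correlated, and databases assign them to pathways which share members. A prior that uses these assignments should help to detect a gene whose pathway already shows signs of activity. It is natural to ask how much weaker the effect of such a gene is allowed to be.

Rockova and Lesaffre (2014) built a prior of this kind by regressing the scale of the normal-exponential-gamma (NEG) distribution of Griffin and Brown (2011) on pathway membership. Their Theorem 6.3 gives selection consistency and asymptotic normality of the maximum a posteriori (MAP) estimator. The dimension and the coefficients are fixed there, and all predictors share one deterministic scale. The proof goes through Fan and Li (2001), whose argument produces a local mode. Griffin and Brown (2011) treat a diverging dimension without grouping, and Zhang and Zhang (2012) study global solutions for separable concave penalties.

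Exact constants for support recovery are known in several settings without grouping. Butucea et al. (2018) found the boundary in the sequence model, and Ndaoud (2020) attained it in regression with vanishing restricted isometry constant. Jin et al. (2014) derived phase diagrams for rare and weak signals with sparse Gram matrices.

For grouped predictors, the closest work is that of Rognon-Vael et al. (2025). They consider $\ell_0$ penalties on a fixed number of disjoint blocks, and their necessary and sufficient conditions in regression differ in the constants. Liu et al. (2025) prove the oracle property for many disjoint groups under signal conditions of optimal order. Penalties based on code lengths accommodate more general structures (Barron et al. 1999; Huang et al. 2011), and Zhang et al. (2026) prove selection consistency for such criteria under correlated designs. We know of no earlier result that gives the exact constant when the groups overlap arbitrarily and the correlations do not vanish.

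In this paper we obtain such a result for the grouped NEG mode. Integrating out the pathway weights assigns a code length $L(T)$ to each model $T$. Let $S$ be the true model and $\Delta(T)$ the distance of the true mean from the span of $T$. Under conditions (A1)–(A4) below, which include $|S|=p^{o(1)}$, and with polynomially small prior weights, the boundary for selection consistency is
$$\max_{T\not\supseteq S}\ \frac{2\{L(S)-L(T)\}}{\Delta(T)^2}=1 .$$
The boundary applies to each coefficient vector separately, and the estimator is not tuned to the sparsity or to the effect sizes. The sufficient condition also extends to polynomially many active predictors.

Section 2 sets up the notation and Section 3 describes the prior. Section 4 contains the oracle property and its converses. Examples follow in Section 5 and a discussion in Section 6. Two lemmas are proved in the appendices.

## 2 The Setting

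We observe $Y=X\beta^*+\varepsilon$ with $\varepsilon\sim \mathrm N_n(0,I)$. The $n\times p$ matrix $X$ is deterministic and its columns have squared length $n$. We work with $W=X/\sqrt n$, whose columns are denoted by $x_j$, and with $\theta=\sqrt n\,\beta$.

Let $S$ be the support of $\theta^*$, and put $s=\max(|S|,1)$ and $\Sigma=W_S'W_S$. The oracle estimator $\theta^\circ$ is least squares on $S$. For $T\subseteq\{1,\dots,p\}$, let $P_T$ project on the span of $W_T$, and define
$$\mathrm{RSS}(T)=\|(I-P_T)Y\|^2,\qquad \Delta(T)=\|(I-P_T)W\theta^*\|.$$
Whenever a model $T$ is compared with $S$, we write
$$D=S\setminus T,\quad A=T\setminus S,\quad R=S\cap T,\quad U=S\cup T,\quad d=|D|+|A|,\quad H=|D|\log s .$$

The pathways are arbitrary nonempty subsets $Q_1,\dots,Q_q$ of the predictors. Membership of predictor $j$ is recorded in $Z_j=(1,\mathrm I[j\in Q_1],\dots,\mathrm I[j\in Q_q])'$.

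The dimension, the design, the pathways, the hyperprior and $\beta^*$ may all change with $n$. Inequalities are asserted for large $n$, and $C$ denotes a constant which may change from line to line.

## 3 Model Formulation

We use the hierarchy of Rockova and Lesaffre (2014) with the inverse link and with the scale multiplied by $n$. For a fixed shape $a>0$ and nonnegative weights $b=(b_0,\dots,b_q)'$, independently over $j$,
$$\beta_j\mid\tau_j\sim \mathrm N(0,\tau_j^2),\qquad \tau_j^2\mid\lambda_j\sim \mathrm{Exp}(\text{rate }\lambda_j^2),\qquad \lambda_j^2\mid b\sim\Gamma(a,\ n/v_j),\qquad v_j=Z_j'b .$$

Put $\nu=2a+1$ and $f(t)=\mathsf E\,e^{-t\chi}$, where $\chi$ has density proportional to $u^{\nu-1}e^{-u^2/2}$ on $(0,\infty)$. Given $\lambda_j$, the coefficient is Laplace with rate $\sqrt2\lambda_j$. Its density given $b$ is therefore proportional to $v_j^{-1/2}f(|\theta_j|/\sqrt{v_j})$.

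We write the hyperprior of $b$ as proportional to $\prod_j v_j^{1/2}\,\pi(\mathrm db)$, so that $\pi$ is the law of $b$ given $\beta=0$. Every hyperprior carried by the set in (A1) below has this form. A similar cancellation of normalizing constants is used by Wang (2012). The MAP estimator $\widehat\theta=\sqrt n\,\widehat\beta$ is any global minimizer of
$$F(\theta)=\tfrac12\|Y-W\theta\|^2+\mathrm{pen}(\theta),\qquad \mathrm{pen}(\theta)=-\log \mathsf E_\pi\prod_{j=1}^p f\big(|\theta_j|/\sqrt{v_j}\big).$$

The quantity $w_j=v_j^{\nu/2}$ plays the role of prior inclusion odds. We assume the following.

**(A1)** There are sequences $h\to\infty$ and $\ell$ with $\ell\log\ell=o(h^2)$ such that, $\pi$-almost surely,
$$\sum_j v_j\le1,\qquad \sum_j w_j\le e^{-h},\qquad \min_j w_j\ge e^{-\ell}.$$

Then $\ell\ge h+\log p$. The function $F$ is continuous and coercive, so a minimizer exists.

A default choice, available for every collection of pathways when $p\to\infty$, has $a=1/2$ and $h=\log p/\log\log p$. Under $\pi$ we draw a uniformly random set $\mathcal K$ of $q_0$ pathways and let
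$$b_0=\frac{e^{-h}}{2p},\qquad b_k=\frac{e^{-h}\,\mathrm I[k\in\mathcal K]}{2q_0|Q_k|}. \tag{1}$$
This satisfies (A1) with $\ell=h+\log(2p)$, and it has $w_j\le1/\min_k|Q_k|$.

The *code length* of a model is
$$L(T)=-\log\mathsf E_\pi\prod_{j\in T}w_j .$$
For $A$ disjoint from $T$, the ratio $e^{L(T)-L(T\cup A)}$ is the expectation of $\prod_{j\in A}w_j$ under a reweighting of $\pi$. Since $\prod_j(1+e^hw_j)\le e$, it follows that
$$h|A|\le L(T\cup A)-L(T)\le \ell|A|,\qquad \sum_{A:\,A\cap T=\emptyset}e^{\,h|A|-L(T\cup A)+L(T)}\le e . \tag{2}$$
The second inequality controls multiplicity given any model, however the pathways overlap. This is our reason for integrating out $b$.

The next lemma links the penalty to the code length (proof in Appendix A).

**Lemma 3.1.** *Assume (A1). There is a constant $c_\nu$ such that every $\theta$ with support $T$ and $\min_{j\in T}|\theta_j|\ge1$ satisfies*
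$$0\le \mathrm{pen}(\theta)-L(T)-\sum_{j\in T}\big(\nu\log|\theta_j|-\log c_\nu\big)\le C. \tag{3}$$
*The penalty is increasing in each $|\theta_j|$, and $|\partial\,\mathrm{pen}/\partial\theta_j|\le\nu/|\theta_j|$ for $\theta_j\ne0$. Every nonzero coordinate of a global minimizer of $F$ satisfies $\widehat\theta_j^2\ge h$.*

## 4 Properties of the Posterior Mode

### 4.1 The Oracle Property

The design is required to satisfy the sparse Riesz condition of Zhang and Huang (2008). Let $\bar\ell=\ell+\log(1+\|\theta^*\|_\infty)$.

**(A2)** For a constant $\kappa>0$, the eigenvalues of $W_T'W_T$ lie in $[\kappa,1/\kappa]$ whenever $|T|\le N$, where $N/\{s(\bar\ell/h)^3\}\to\infty$.

The NEG tail biases a coefficient by an amount of order $1/|\theta_j|$, and these biases must not accumulate. Let $\mathcal U=\{u\in\mathbb R^S:|u_j|\le1/|\theta_j^*|\text{ for all }j\}$ and
$$B=\max_{u\in\mathcal U}\ \max\big\{\|\Sigma^{-1}u\|_\infty,\ \|W'W_S\Sigma^{-1}u\|_\infty\big\}.$$

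**(A3)** $B=o(h/\sqrt\ell)$.

Under (A2) we have $B^2\le C\sum_{j\in S}(\theta_j^*)^{-2}$. For signals with $|\theta_j^*|\gtrsim\sqrt\ell$, condition (A3) is thus automatic when $s=o(h^2)$. For larger $s$ it suffices that the maximal absolute row sums of $\Sigma^{-1}$ and $W'W_S\Sigma^{-1}$ be $o(h)$.

To state the signal condition, define
$$\Phi_T(z)=\tfrac12\|(I-P_T)(W\theta^*+z)\|^2+\tfrac12\|P_Sz\|^2,\qquad \Psi(T)=\min_{\|z\|^2\le2H}\Phi_T(z)-H .$$
This is the loss of fit of $T$ after a perturbation whose size depends on $s$ but not on $p$. Directly from the definition,
$$\tfrac12\big(\Delta(T)-\sqrt{2H}\big)_+^2-H\le\Psi(T)\le\tfrac12\Delta(T)^2 . \tag{4}$$
The *margin* of $\theta^*$ is the deterministic number
$$\mathcal M(\theta^*)=\min_{T\not\supseteq S}\frac{\Psi(T)+L(T)-L(S)}{d},$$
with $\mathcal M(0)=\infty$.

The main step concerns the discrete criterion $G(T)=\mathrm{RSS}(T)/2+L(T)$ (proof in Appendix B).

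**Lemma 4.1.** *Assume (A1), (A2) and $\mathcal M(\theta^*)\ge h/2$. On an event of probability tending to one, the following hold.*

*(i) For all $T\neq S$,*
$$\tfrac12\|(P_U-P_R)\varepsilon\|^2\le L(T)-L(R)-h|A|+H+Cd\log\ell\le Cd\ell .$$

*(ii) For each constant $K$, uniformly over $T\ne S$ with $d\le Ks\bar\ell/h$ and $\|\theta^*_D\|^2\le Kd\ell$,*
$$G(T)-G(S)\ge\{1/2-o(1)\}\,dh .$$

**Theorem 4.1.** *Assume (A1)–(A3) and $\mathcal M(\theta^*)\ge h/2$. Then the MAP estimator has the following properties.*

*(a) Selection consistency: with probability tending to one, every global minimizer has support $S$ and satisfies $\|\widehat\theta-\theta^\circ\|_\infty\le9\nu B$.*

*(b) Asymptotic normality: for nonzero vectors $c\in\mathbb R^S$ with $\sum_{j\in S}|(\Sigma^{-1}c)_j/\theta_j^*|=o(\sqrt{c'\Sigma^{-1}c})$,*
$$\frac{\sqrt n\,c'(\widehat\beta_S-\beta_S^*)}{\sqrt{c'\Sigma^{-1}c}}\to \mathrm N(0,1).$$
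*Every sequence $c$ qualifies if $\sum_{j\in S}(n\beta_j^{*2})^{-1}\to0$.*

*Proof.* We work on the event of Lemma 4.1.

*Step 1: a comparison point.* Fix $j\in S$ and take $T=S\setminus\{j\}$. The margin condition and (2) give $\Psi(T)\ge h$. Hence $\theta_j^{*2}\ge\Delta(T)^2\ge2h$.

If $\Delta(T)^2\le8\log s$, then $z=-(I-P_T)W\theta^*/2$ is admissible in the definition of $\Psi(T)$ and gives $\Psi(T)\le\Delta(T)^2/4-\log s$. In all cases, therefore, $\Delta(T)^2\ge4\log s$. By the partial regression formula and Lemma 4.1(i),
$$\frac{(\theta_j^\circ-\theta_j^*)^2}{\theta_j^{*2}}=\frac{\|(P_S-P_T)\varepsilon\|^2}{\Delta(T)^2}\le\frac12+o(1).$$
Thus $|\theta_j^*|/4\le|\theta_j^\circ|\le2|\theta_j^*|$.

Since $B=o(\sqrt h)$, every point of the box $\{\theta\in\mathbb R^S:\|\theta-\theta_S^\circ\|_\infty\le8\nu B\}$ has $|\theta_j|\ge|\theta_j^*|/8$. The continuous map $\theta\mapsto\theta_S^\circ-\nu\Sigma^{-1}(1/\theta_j)_{j\in S}$ therefore sends the box into itself. By Brouwer's theorem it has a fixed point $\widetilde\theta$, which we extend by zeros. Its residual is
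$$Y-W\widetilde\theta=\varepsilon^\perp+g,\qquad \varepsilon^\perp=(I-P_S)\varepsilon,\qquad g=\nu W_S\Sigma^{-1}(1/\widetilde\theta_j)_{j\in S}.$$
Here $x_j'g=\nu/\widetilde\theta_j$ for $j\in S$, and $|x_j'g|\le8\nu B$ for all $j$.

*Step 2: the mode is sparse.* From now on $T$ is the support of $\widehat\theta$. Lemma 3.1 gives
$$\tfrac12\mathrm{RSS}(U)+L(T)\le F(\widehat\theta)\le F(\theta^\circ)\le\tfrac12\mathrm{RSS}(S)+L(S)+Cs\bar\ell .$$
Also $\mathrm{RSS}(S)-\mathrm{RSS}(U)\le\|(P_U-P_R)\varepsilon\|^2$. Lemma 4.1(i) and (2) then yield $h|A|\le Cs\bar\ell+Cd\log\ell$. Hence $d\le Cs\bar\ell/h$, and in particular $|U|\le N$.

*Step 3: reduction to $G$.* Let $\delta=\widehat\theta-\widetilde\theta$. For nonzero reals $x,y$, the inequality $\log t\ge1-1/t$ implies
$$\log|y/x|\ge (y-x)/x-(y-x)^2/|xy| .$$
We apply (3) to $\widehat\theta$ and to $\widetilde\theta$, and treat the coordinates in three sets.

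- On $R$ we use the last display with $|\widehat\theta_j\widetilde\theta_j|\ge h/8$. The linear terms cancel against those of $g'W\delta$.
- On $D$ we use $\log\widetilde\theta_j^2\le\log h+\delta_j^2/h$.
- On $A$ the summands in (3) are nonnegative.

This gives
$$0\ge F(\widehat\theta)-F(\widetilde\theta)\ge\tfrac12\|W\delta\|^2-\langle\varepsilon^\perp,W\delta\rangle+L(T)-L(S)-E, \tag{5}$$
where
$$E=C\big(\|\delta\|^2/h+B\sqrt d\,\|\delta\|+d\log h+1\big).$$

Suppose that $T\ne S$. We have $\|W\delta\|^2\ge\kappa\|\delta\|^2$ and $L(T)-L(S)\ge-d\ell$. Lemma 4.1(i) gives $|\langle\varepsilon^\perp,W\delta\rangle|\le C\sqrt{d\ell}\,\|\delta\|$. So (5) forces $\|\delta\|^2\le Cd\ell$. Consequently $E=o(dh)$ and $\|\theta_D^*\|^2\le64\|\delta\|^2\le Cd\ell$.

Let $\delta^\circ$ equal $-\theta^\circ$ on $D$ and $\delta$ elsewhere. Then $\|\delta^\circ-\delta\|\le8\nu B\sqrt d$. Replacing $\delta$ by $\delta^\circ$ changes the first two terms on the right of (5) by $O(Bd\sqrt\ell)=o(dh)$. Since $\theta^\circ+\delta^\circ$ is supported in $T$,
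$$\|W\delta^\circ\|^2-2\langle\varepsilon^\perp,W\delta^\circ\rangle\ge\mathrm{RSS}(T)-\mathrm{RSS}(S).$$
Therefore $G(T)-G(S)\le o(dh)$, which contradicts Lemma 4.1(ii). We conclude that $T=S$.

*Step 4: the nonzero coefficients.* With $T=S$, inequality (5) gives $\|\delta\|\le C$, so that $|\widehat\theta_j|\ge|\theta_j^*|/9$. Stationarity and Lemma 3.1 give
$$\widehat\theta_S=\theta_S^\circ-\Sigma^{-1}u,\qquad |u_j|\le\nu/|\widehat\theta_j| . \tag{6}$$
Thus $u\in9\nu\,\mathcal U$, which completes (a). Part (b) follows from (6) and $\theta_S^\circ\sim \mathrm N(\theta_S^*,\Sigma^{-1})$. Its last assertion follows from the Cauchy–Schwarz inequality and (A2). ∎

**Remark 4.1.** *Models with $|U|>N$ never violate the margin condition. For these models, (2) and (4) bound the numerator below by $h|A|-2s\ell$, which exceeds $dh/2$ by (A2).*

### 4.2 Necessity of the Margin Condition

We now turn to the following regime.

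**(A4)** $p\to\infty$, $\ell/\log p\to1$ and $\log s=o(\log p)$.

The prior (1) meets the requirement on $\ell$. Under (A4) we have $h=o(\log p)$, so Theorem 4.1 needs only a margin of order $o(\log p)$.

A selector which always reports $S$ is correct at $S$. A lower bound for all selectors must therefore involve a distribution of supports. Call a distribution $\Pi$ on the sets of size $s$ *matched* if, uniformly over $S$ with $\Pi(S)>0$ and over $R\subsetneq S$,
$$\log\frac{\Pi\{S':S'\supseteq R\}}{\Pi(S)}\ge L(S)-L(R)-o(|S\setminus R|\log p). \tag{7}$$
The model prior $\Pi(S)\propto e^{-L(S)}$ is always matched under (A1) and (A4). Indeed, $R$ has at least $\{(p-s)/s\}^{|S\setminus R|}$ supersets of size $s$, each of code length at most $L(R)+\ell|S\setminus R|$.

**Theorem 4.2.** *Assume (A1), (A4) and the eigenvalue bounds of (A2) with $N/s\to\infty$. Fix $\eta,\eta'>0$.*

*(a) If (A3) holds and $\mathcal M(\theta^*)\le-\eta\log p$, then with probability tending to one no global minimizer of $F$ has support $S$.*

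*(b) Let $\mu\in\mathbb R^p$ have nonzero entries, and let $\mu^S$ equal $\mu$ on $S$ and zero elsewhere. Let $\mathcal N(S)$ consist of the vectors $\theta$ with support $S$ and $\|\theta-\mu^S\|_\infty\le\eta'\sqrt{\log p}$. For every matched $\Pi$ and every selector $\widehat S$, which may depend on $\mu$ and $\Pi$,*
$$\sum_S\Pi(S)\ \mathrm I\big[\mathcal M(\mu^S)\le-\eta\log p\big]\inf_{\theta\in\mathcal N(S)}\mathsf P_\theta(\widehat S=S)\to0 .$$

*Proof.* Consider a vector with margin at most $-\eta\log p$, and let $T$ attain the minimum. Write $\Delta=\Delta(T)$. By (2) and (4),
$$\eta d\log p+\tfrac12(\Delta-\sqrt{2H})_+^2\le\ell|D|+H .$$
Hence $d=O(s)$, $|U|\le N$ and $\Delta^2=O(d\ell)$. Since $H=o(d\ell)$, we obtain
$$\tfrac12\Delta^2+L(T)-L(S)\le-\{\eta-o(1)\}\,d\log p, \tag{8}$$
uniformly over all such vectors.

(a) With probability tending to one, $\|\theta^\circ-\theta^*\|_\infty\le\sqrt\ell$. Suppose that a global minimizer has support $S$. Then (6) holds, and $|u_j|\le\nu/\sqrt h$.

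Put $K=4\sqrt{\ell/h}$, so that $KB=o(\sqrt h)$, and let $\mathcal I=\{j\in S:|\widehat\theta_j|<|\theta_j^*|/K\}$. On $\mathcal I$ we have $|\theta_j^*|>4\sqrt\ell$, and hence $|\widehat\theta_j-\theta_j^\circ|\ge2\sqrt\ell$. Splitting $u$ over $\mathcal I$ and its complement, however, gives
$$\|(\widehat\theta-\theta^\circ)_{\mathcal I}\|\le\big(C/\sqrt h+\nu KB\big)\sqrt{|\mathcal I|}.$$
So $\mathcal I$ is empty. It follows that $u\in\nu K\mathcal U$ and $\|\widehat\theta_D-\theta_D^*\|=o_P(\sqrt{d\ell})$.

Let $\delta$ be the vector supported in $U$ with $\delta_D=-\widehat\theta_D$ and $W\delta=-(I-P_T)W_D\widehat\theta_D$. Then $\|W\delta\|\le\Delta+o_P(\sqrt{d\ell})$ and $\|\delta\|=O_P(\sqrt{d\ell})$.

For $\bar u\in\mathcal U$ put $g=W_S\Sigma^{-1}\bar u$. Because $W_R'W\delta=0$,
$$g'W\delta=(\Sigma^{-1}\bar u)_D'W_D'W\delta,\qquad \bar u'\delta_S=g'W\delta-g'W_A\delta_A .$$
Both quantities are at most $CB\sqrt d\,\|\delta\|$ in absolute value. Moreover, $\|(P_U-P_S)\varepsilon\|=O_P(\sqrt d)$, since $T$ is deterministic. Therefore
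$$\langle Y-W\widehat\theta,W\delta\rangle=o_P(d\ell),\qquad \sum_{j\in R}|\delta_j/\widehat\theta_j|=o_P(d\ell).$$

The vector $\widehat\theta+\delta$ is supported in $T$. Raise its magnitudes to $|\widehat\theta_j|+|\delta_j|$ on $R$ and to $1+|\delta_j|$ on $A$. Monotonicity and (3) give
$$\mathrm{pen}(\widehat\theta+\delta)-\mathrm{pen}(\widehat\theta)\le L(T)-L(S)+\nu\sum_{j\in R}|\delta_j/\widehat\theta_j|+\nu\|\delta_A\|_1+Cd .$$
Thus $F(\widehat\theta+\delta)-F(\widehat\theta)\le\Delta^2/2+L(T)-L(S)+o_P(d\ell)$. By (8) this is negative with probability tending to one, contrary to minimality.

(b) We use the change of measure argument of Verdú and Han (1994) and Polyanskiy et al. (2010). Conditioning on part of the support, as in (7), appears in Scarlett and Cevher (2017).

Choose $\omega\to\infty$ with $\omega^2\log(2s)=o(\log p)$. Draw $\theta_S=\mu_S+\omega\xi_S$, where $\xi$ is standard normal. This vector lies in $\mathcal N(S)$ with probability tending to one, so it suffices to bound the probability of success averaged over $\xi$.

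Let $\Omega_R=I+\omega^2W_RW_R'$. Let $\psi$ be the weighted sum of the densities $\mathrm N(W_R\mu_R+W_At,\Omega_R)$ over all disjoint $R,A$ and all $t\in\mathbb Z^A$, with weights
$$\Pi\{S':S'\supseteq R\}\ s^{-(s-|R|)}\ e^{L(R)-L(R\cup A)}\ 3^{-|A|}e^{-\|t\|_1}.$$
By (2) and $(1+1/s)^s\le e$, we have $\int\psi\le e^2$.

Fix $S$ with $\Pi(S)>0$ and $\mathcal M(\mu^S)\le-\eta\log p$, together with its model $T$. Write $P_TW_D\mu_D=W_Rc+W_At^*$. The eigenvalue bound gives $\|c\|^2+\|t^*\|^2\le\Delta^2/\kappa$. Round $t^*$ to $t\in\mathbb Z^A$. By (7), the component $(R,A,t)$ has weight at least
$$\Pi(S)\exp\{L(S)-L(T)-o(d\ell)\}.$$

Given $\xi_D$, the density $f_{S,\xi_D}$ of $Y$ is $\mathrm N(W_R\mu_R+W_D\theta_D,\Omega_R)$. Since $\Omega_R\succeq I$ and $W_R'\Omega_R^{-1}W_R\preceq\omega^{-2}I$, its Mahalanobis distance $\Delta'$ from that component satisfies
$$\Delta'\le\Delta+\omega\|W_D\xi_D\|+\|W_A(t-t^*)\|+\|c\|/\omega=\Delta+o_P(\sqrt{d\ell}).$$
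The log likelihood ratio of the two densities is conditionally $\mathrm N(\Delta'^2/2,\Delta'^2)$. By (8),
$$\Pi(S)f_{S,\xi_D}(Y)\le p^{-\eta/2}\psi(Y)$$
with probability tending to one, uniformly in $S$. The events $\{\widehat S=S\}$ are disjoint, so the sum in the theorem is at most $o(1)+e^2p^{-\eta/2}$. ∎

When the weights are polynomially small, the two theorems determine the critical signal strength up to a factor $1+o(1)$. For the prior (1) this covers all systems of pathways with at least $p^{\alpha}$ members each.

**Corollary 4.1.** *Assume (A1)–(A4), and let $\max_jw_j\le p^{-\alpha}$ almost surely for a fixed $\alpha>0$. Fix $\epsilon\in(0,1)$.*

*(a) If $(1-\epsilon)\Delta(T)^2/2\ge L(S)-L(T)$ for all $T\not\supseteq S$, the conclusions of Theorem 4.1 hold.*

*(b) If $(1+\epsilon)\Delta(T)^2/2\le L(S)-L(T)$ for some $T\not\supseteq S$, the mode selects $S$ with probability tending to zero.*

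*Proof.* Each added predictor now costs at least $\alpha\log p$. If $|A|\ge4|D|/\alpha$, then $L(T)-L(S)\gtrsim d\log p$, while $\Psi(T)\ge-o(d\log p)$. Such models neither violate the margin condition nor occur in (b). All other models have $d=O(|D|)$ and $\Delta(T)^2\ge\kappa\|\theta_D^*\|^2$.

In (a), the models $S\setminus\{j\}$ show that $\theta_j^{*2}\ge2\alpha\log p$. Hence $\Delta(T)^2\gtrsim d\log p$, and (4) gives $\Psi(T)=\{1-o(1)\}\Delta(T)^2/2$. Therefore $\mathcal M(\theta^*)\gtrsim\log p$, and Theorem 4.1 applies.

In (b), use the model $S\setminus\{j\}$ if some $j\in S$ has $\theta_j^{*2}\le\alpha\log p$, and the given $T$ otherwise. In both cases (4) yields $\mathcal M(\theta^*)\le-\eta\log p$ for a fixed $\eta>0$, and Theorem 4.2(a) applies. ∎

## 5 Examples

### 5.1 Fixed Dimension

Let $p$ and $\beta^*$ be fixed, and let $X'X/n$ have a positive definite limit. The prior $\mathrm{NEG}(a,n^2\gamma_n)$ corresponds to $v_j=1/(n\gamma_n)$. Take $\ell=(a+1/2)\log(n\gamma_n)$, $h=\ell-\log p$, and $N$ arbitrarily large.

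Here $B=O(n^{-1/2})$, and $\Psi(T)$ is of order $n$ for $T\not\supseteq S$. Theorem 4.1 therefore applies whenever
$$n\gamma_n\to\infty,\qquad \log(n\gamma_n)=o(n).$$
Theorem 6.3 of Rockova and Lesaffre (2014) requires $\gamma_n\to0$ and $\sqrt n\gamma_n\to\infty$. In the Gaussian linear model its conclusion thus holds over a wider range of scales, and it holds for the global mode.

### 5.2 Nearly Orthogonal Designs

The next result does not require $s=p^{o(1)}$.

**Corollary 5.1.** *Assume (A1)–(A3) with $\kappa\to1$. Suppose that $L(S)-L(R)\le\Lambda|S\setminus R|$ for all $R\subseteq S$, where $\Lambda\ge\log s$ and $h=o(\Lambda)$. The conclusions of Theorem 4.1 hold if, for a fixed $\epsilon>0$,*
$$\sqrt n\min_{j\in S}|\beta_j^*|\ge(1+\epsilon)\big(\sqrt{2\Lambda}+\sqrt{2\log s}\big).$$

*Proof.* By Remark 4.1 we may take $|U|\le N$. Then
$$\Delta(T)\ge(1+\epsilon/2)\big(\sqrt{2\Lambda|D|}+\sqrt{2H}\big)\ge2\sqrt{2H}.$$
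The unit vectors along $(I-P_T)W\theta^*$ and along $W_D\theta_D^*$ have inner product at least $\kappa$, so their difference tends to zero. Projecting the two terms of $\Phi_T$ on these vectors gives
$$\Psi(T)\ge\min_{t^2\le2H}\tfrac12\{(\Delta(T)-t)^2+t^2\}-H-o(H)=\tfrac12\big(\Delta(T)-\sqrt{2H}\big)^2-o(H).$$
This is at least $(1+\epsilon/2)\Lambda|D|$. Since $L(T)-L(S)\ge h|A|-\Lambda|D|$, the margin is at least $h$. ∎

**Remark 5.1.** *If $\ell/\log p\to1$, we may always take $\Lambda=\ell$. Under these assumptions the mode attains the ungrouped boundary $\sqrt{2\log p}+\sqrt{2\log s}$ of Ndaoud (2020) even when the pathways are irrelevant. Informative pathways replace $\log p$ by a smaller $\Lambda$.*

### 5.3 Overlapping Groups of Correlated Predictors

Place an even number $p$ of genes on a circle. The pathways are all $p$ windows of $m$ consecutive genes, where $m\sim p^\alpha$ is even and $0<\alpha<1$. We use (1) with $q_0=1$. Then $\mathsf E_\pi w_j=e^{-h}/p$ and $w_j\le e^{-h}/m$, so every nonempty $T$ satisfies
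$$L(T)\ge\log(p/m)+|T|(h+\log m). \tag{9}$$
If $T$ lies in an arc of $m/2$ genes, at least $m/2$ windows contain it. In that case (9) is an equality up to $O(|T|)$.

Suppose that the genes come in disjoint adjacent pairs with correlation $\rho\in(-1,1)$. Precisely, we assume that the Gram submatrices of order at most $\log p$ are uniformly within $o(1)$, in spectral norm, of those of the corresponding block diagonal matrix. Let $S$ consist of a fixed number $k$ of genes in an arc of length $m/2$, all with $\theta_j^*=\sqrt{2r\log p}$ for a fixed $r>0$. Conditions (A1)–(A4) hold. By (9), only models with $|T|<k$ affect the boundary in Corollary 4.1.

First let no two active genes form a pair. A model $T$ then misses entirely at least $k-|T|$ of the pairs that meet $S$. Thus $\Delta(T)^2\ge\{2r-o(1)\}(k-|T|)\log p$, with equality for $T=\emptyset$. The oracle property holds for $r>r^*$ and fails for $r<r^*$, where
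$$r^*=\alpha+\frac{1-\alpha}{k}.$$
Of the $k$-sets lying in an arc, there are of order $pm^{k-1}$ in total, and of order $m^{k-|R|}$ contain a given nonempty $R\subseteq S$. The uniform distribution on these sets is therefore matched. Its supports contain no pair with probability tending to one, so no selector improves on $r^*$ in the sense of Theorem 4.2(b).

Next let $S$ consist of $k/2$ pairs. If $T$ omits one gene from $d_1$ pairs and both genes from $d_2$ pairs, then
$$\Delta(T)^2\sim2r\{d_1(1-\rho^2)+2d_2(1+\rho)\}\log p .$$
The decisive competitor either omits a single gene or is empty. The threshold for the mode becomes
$$r^*=\max\left\{\frac{\alpha}{1-\rho^2},\ \frac{\alpha+(1-\alpha)/k}{1+\rho}\right\}.$$
The first term is the cost of separating a gene from its partner inside a known pathway. The second is the cost of finding the whole cluster.

## 6 Discussion

Under the stated conditions, the selection behavior of the grouped NEG mode is governed by two deterministic objects. The design and the effects enter through the loss of fit, and the pathways enter through the code length.

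Several restrictions remain. The variance is known, as in the theorem we extend. Condition (A1) excludes untruncated gamma priors on the pathway weights. The converses require $s=p^{o(1)}$, and the bound for arbitrary selectors concerns supports that are typical under a matched distribution. We do not claim that one hyperprior is minimax over every class of supports. Finally, the results describe the global mode, and they do not show that an EM algorithm finds it.

## References

Barron, A., Birgé, L., and Massart, P. (1999). "Risk bounds for model selection via penalization." *Probability Theory and Related Fields*, 113: 301–413.

Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018). "Variable selection with Hamming loss." *The Annals of Statistics*, 46: 1837–1875.

Fan, J. and Li, R. (2001). "Variable selection via nonconcave penalized likelihood and its oracle properties." *Journal of the American Statistical Association*, 96: 1348–1360.

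Griffin, J. E. and Brown, P. J. (2011). "Bayesian hyper-lassos with non-convex penalization." *Australian & New Zealand Journal of Statistics*, 53: 423–442.

Huang, J., Zhang, T., and Metaxas, D. (2011). "Learning with structured sparsity." *Journal of Machine Learning Research*, 12: 3371–3412.

Jin, J., Zhang, C.-H., and Zhang, Q. (2014). "Optimality of graphlet screening in high dimensional variable selection." *Journal of Machine Learning Research*, 15: 2723–2772.

Liu, S., Li, Z., Zhang, Y., and Yin, J. (2025). "Exact recovery in the double sparse model: sufficient and necessary signal conditions." arXiv:2501.04551.

Ndaoud, M. (2020). "Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach." arXiv:2008.12236.

Polyanskiy, Y., Poor, H. V., and Verdú, S. (2010). "Channel coding rate in the finite blocklength regime." *IEEE Transactions on Information Theory*, 56: 2307–2359.

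Rockova, V. and Lesaffre, E. (2014). "Incorporating grouping information in Bayesian variable selection with applications in genomics." *Bayesian Analysis*, 9: 221–258.

Rognon-Vael, P., Rossell, D., and Zwiernik, P. (2025). "Improving variable selection properties with data integration and transfer learning." arXiv:2502.15584.

Scarlett, J. and Cevher, V. (2017). "Limits on support recovery with probabilistic models: an information-theoretic framework." *IEEE Transactions on Information Theory*, 63: 593–620.

Verdú, S. and Han, T. S. (1994). "A general formula for channel capacity." *IEEE Transactions on Information Theory*, 40: 1147–1157.

Wang, H. (2012). "Bayesian graphical lasso models and efficient posterior computation." *Bayesian Analysis*, 7: 867–886.

Zhang, C.-H. and Huang, J. (2008). "The sparsity and bias of the Lasso selection in high-dimensional linear regression." *The Annals of Statistics*, 36: 1567–1594.

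Zhang, C.-H. and Zhang, T. (2012). "A general theory of concave regularization for high-dimensional sparse estimation problems." *Statistical Science*, 27: 576–593.

Zhang, Y., Liu, W., and Yang, Y. (2026). "A unified descriptive-complexity framework for model selection under correlated designs." arXiv:2608.26618.

## Appendix A: Proof of Lemma 3.1

A change of variables gives
$$f(t)=c_\nu t^{-\nu}\,\mathsf E\exp\{-\xi^2/(2t^2)\},\qquad \xi\sim\Gamma(\nu,1).$$
Hence $t^\nu f(t)$ is increasing. By Jensen's inequality,
$$c_\nu t^{-\nu}e^{-\nu(\nu+1)/(2t^2)}\le f(t)\le c_\nu t^{-\nu}.$$
Multiplying these bounds over $j\in T$ and using $\sum_jv_j\le1$ proves (3).

Now fix all coordinates except the $j$-th. As a function of $t=|\theta_j|$, the penalty equals a constant plus
$$\phi(t)=-\log\widetilde{\mathsf E}f(t/\sqrt{v_j})=-\log\widetilde{\mathsf E}\exp(-t\chi/\sqrt{v_j}).$$
Under $\widetilde{\mathsf E}$, the vector $b$ follows a reweighting of $\pi$ and $\chi$ is independent of it. The function $\phi$ is increasing and smooth on $(0,\infty)$, with $\phi(0)=0$. Since $t^\nu e^{-\phi(t)}$ is increasing, $t\phi'(t)\le\nu$.

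The function $(\log f)''(x)$ is the variance of $\chi$ after tilting by $e^{-x\chi}$. It is continuous and positive on $[0,\infty)$, and it is asymptotic to $\nu/x^2$ by the same change of variables. It is therefore at least $c_0/(1+x^2)$ for some $c_0>0$. Likewise, $-\phi''(t)$ is a tilted variance of $\chi/\sqrt{v_j}$. Conditioning on $b$ and using $v_j\le e^{-2h/\nu}$, we obtain
$$-\phi''(t)\ge c_0/(e^{-2h/\nu}+t^2).$$

If $t=|\widehat\theta_j|>0$, then $t$ minimizes $(t-\zeta)^2/2+\phi(t)$ over $[0,\infty)$ for some $\zeta$. The second order condition $1+\phi''(t)\ge0$ gives $t^2\ge c_0/2$. The first order condition gives $\zeta=t+\phi'(t)$. Comparison with the value at zero then yields
$$\phi(t)\le t^2/2+t\phi'(t)\le t^2/2+\nu .$$
On the other hand, the upper bound on $f$ gives $\phi(t)\ge h+\nu\log t-\log c_\nu\ge h-C$. Thus $t^2\ge2h-C\ge h$. ∎

## Appendix B: Proof of Lemma 4.1

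The false predictors in a model can fit the omitted signal, and they can fit the noise. Bounding both effects by one union bound loses a constant. We separate them by identifying the predictors of the first kind through their ranks in short lists, at negligible cost in entropy.

By (A1) and (A2) we can choose integers $J\le\ell$ with
$$(\ell/h)^2=o(J),\qquad Js\bar\ell/h=o(N).$$

**Search paths.** A *path* consists of:

- an integer $d\ge1$ and a set $D\subseteq S$;
- an integer $t$ with $0\le t<J$;
- sets $I_0,\dots,I_{t-1}\subseteq\{1,\dots,Jd\}$ with $|D|+\sum_i|I_i|\le d$.

A path generates models as follows. Start with $T_0=R=S\setminus D$. Given $T_i$, put
$$z_i=(P_{S\cup T_i}-P_R)\varepsilon,\qquad r_i=(P_{S\cup T_i}-P_{T_i})Y=(I-P_{T_i})(W\theta^*+z_i).$$
Rank the predictors outside $S\cup T_i$ by decreasing $|x_j'r_i|$, breaking ties by index. Form $T_{i+1}$ by adding those whose ranks lie in $I_i$, ignoring ranks that do not exist. For given $d$ and $D$ there are at most $J(eJ^2)^d\le(e\ell^3)^d$ paths.

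Fix a path. The model $T_{i+1}$ is determined by $z_0,\dots,z_i$. By induction, given these vectors, $(I-P_{S\cup T_i})\varepsilon$ is standard normal on the range of that projection. The successive increments of $\|z_i\|^2$ are therefore conditionally chi-squared. The same holds for the further increment produced by a set $A'$ disjoint from $S\cup T_t$.

If $|A'|\le d$, there are at most $2d$ degrees of freedom in all. Using $\mathsf E\exp\{(1-1/\ell)\chi_k^2/2\}=\ell^{k/2}$ and (2), we obtain
$$\mathsf E\sum_{|A'|\le d}\exp\Big\{\tfrac12\big(1-\tfrac1\ell\big)\|(P_{S\cup T_t\cup A'}-P_R)\varepsilon\|^2+h|A'|-L(T_t\cup A')+L(T_t)\Big\}\le e\,\ell^{d}.$$
Multiply by $s^{-|D|}\ell^{-6d}$ and sum over all paths. Since $\sum_Ds^{-|D|}\le e$, the total is at most $e^2\sum_{d\ge1}(e/\ell^2)^d$, which tends to zero. By Markov's inequality, with probability tending to one every weighted summand is at most one.

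On this event, for all paths and all such $A'$,
$$\tfrac12\|(P_{S\cup T_t\cup A'}-P_R)\varepsilon\|^2\le L(T_t\cup A')-L(T_t)-h|A'|+H+7d\log\ell . \tag{10}$$
Removing the factor $1-1/\ell$ costs only $O(d)$ here, because the right side is $O(d\ell)$. Taking $t=0$ and $A'=A$ proves (i). It also proves (ii) when $D=\emptyset$.

**Choice of a path.** Let $T$ be as in (ii), with $D\ne\emptyset$, and put $V=\|(P_U-P_R)Y\|$. By (i) and the bound on $\theta_D^*$, we have $V^2=O(d\ell)$. Both $|U|$ and $Jd$ are at most $N$.

Starting from $R$, run $J$ rounds. In each round add the members of $A$ that are among the $Jd$ highest ranked predictors. Since $r_i$ is orthogonal to the span of $T_i$,
$$P_{T_{i+1}}r_i=(P_{T_{i+1}}-P_{T_i})Y-(P_{T_{i+1}}-P_{T_i})(P_{S\cup T_{i+1}}-P_{S\cup T_i})Y .$$
Each of the two families of increments consists of mutually orthogonal projections whose ranges lie in that of $P_U-P_R$. Hence $\sum_{i<J}\|P_{T_{i+1}}r_i\|^2\le4V^2$. Some $t<J$ therefore has $\|P_{T_{t+1}}r_t\|^2\le4V^2/J$, and we use the path ending at $T_t$.

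By (A2),
$$\|W_{T_{t+1}}'r_t\|^2\le\frac{4V^2}{\kappa J}.$$
A predictor $j\in T\setminus T_{t+1}$ is outranked by $Jd$ others. Applying (A2) to these, and using $\|r_t\|\le V$, gives $(x_j'r_t)^2\le V^2/(\kappa Jd)$. There are at most $d$ such predictors, so
$$\|P_Tr_t\|^2\le\frac{\|W_T'r_t\|^2}{\kappa}\le\frac{5V^2}{\kappa^2J}. \tag{11}$$

**Comparison of the criteria.** Put $A'=T\setminus T_t$ and $z'=(P_U-P_{S\cup T_t})\varepsilon$, so that $\|z'\|\le V$. By (11) and $\ell/\sqrt J=o(h)$,
$$\mathrm{RSS}(T_t)-\mathrm{RSS}(T)=\|(P_T-P_{T_t})(r_t+z')\|^2\le\|z'\|^2+o(dh).$$
We also have
$$\mathrm{RSS}(T_t)-\mathrm{RSS}(S)=\|r_t\|^2-\|(I-P_S)z_t\|^2=2\Phi_{T_t}(z_t)-\|z_t\|^2 .$$
Inequality (10) bounds $(\|z_t\|^2+\|z'\|^2)/2$. Combining these three facts gives
$$G(T)-G(S)\ge\Phi_{T_t}(z_t)-H+L(T_t)-L(S)+h|A'|-o(dh).$$

Finally, (10) with the empty set in place of $A'$ gives $\|z_t\|^2\le2H+14d\log\ell$. Thus $z_t$ lies within $\sqrt{14d\log\ell}$ of the ball of radius $\sqrt{2H}$. Along the segment joining $z_t$ to that ball, the gradient of $\Phi_{T_t}$ has norm $O(\sqrt{d\ell})$. Since $S\setminus T_t=D$,
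$$\Phi_{T_t}(z_t)-H\ge\Psi(T_t)-O\big(d\sqrt{\ell\log\ell}\big)=\Psi(T_t)-o(dh).$$
The margin condition at $T_t$ now yields
$$G(T)-G(S)\ge\tfrac h2(d-|A'|)+h|A'|-o(dh)\ge\{1/2-o(1)\}\,dh . \qquad ∎$$
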